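\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm d}

\title{On Kullback--Leibler Admissible Estimators\\ and their Generalized Priors in Dominated Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In finite-dimensional exponential families, under suitable losses, admissible estimators are generalized Bayes. General substitutes for this theorem rely on sequences of priors, finitely additive priors, or nonstandard priors. We show that $\sigma$-finite priors suffice for estimating a distribution from i.i.d.\ data under Kullback--Leibler loss. In every dominated model on a standard Borel space, every admissible estimator with finite risk is the posterior predictive distribution of a $\sigma$-finite prior on the closure of the model. No smoothness, compactness, or bound on the dimension is assumed. In the same generality, an estimator is admissible against bounded multiplicative perturbations if and only if it is generalized Bayes, for a precisely described class of priors, and the Markov chain obtained by feeding it its own output is recurrent. An example shows that the word ``bounded'' cannot be deleted. We also prove that admissible finite-risk estimators of a Poisson process intensity under entropy loss are generalized Bayes, provided the model contains the unit intensity. There the prior can be forced to be a multiplicative cascade, which gives no mass to the parameter space.
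\end{abstract}

\section{Introduction}

A central aim of statistical decision theory is to explain admissible procedures in Bayesian terms. The most concrete explanations are available in finite-dimensional exponential families. There, admissible estimators arise by applying Bayes' rule to a $\sigma$-finite prior \cite{Sacks,Brown71,BS}. For a normal mean, Brown \cite{Brown71} also determined which priors work: subject to a boundedness condition, they are the ones for which a certain diffusion is recurrent.

Duanmu and Roy \cite{DR} observed that the hypotheses of these theorems exclude infinite-dimensional problems, and they set out to connect admissibility and Bayes optimality without regularity conditions. They succeeded by allowing priors with infinitesimal masses. They left open how these nonstandard priors are related to limits of Bayes procedures and to generalized Bayes procedures \cite[\S9(vi)]{DR}. Behind that question lies a more basic one. Is the concrete picture, with a real prior and a recurrence criterion, a feature of a few special models?

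We show that, for estimating the distribution itself, it is not. Let $\cP$ be any dominated family of distributions on a standard Borel space. The statistician sees $n$ independent draws from an unknown $P\in\cP$ and estimates the law of the next $k$ draws, under Kullback--Leibler loss. For $k=1$ this is density estimation. We prove the following.
\begin{enumerate}
\item Every admissible estimator with finite risk is generalized Bayes, and the generalized Bayes estimators form a complete class among the estimators with finite risk (Theorem~\ref{complete}).
\item An estimator cannot be improved by a factor bounded away from $0$ and $\infty$ if and only if it is generalized Bayes and recurrent (Theorem~\ref{main}). Recurrence refers to the chain that repeatedly simulates new observations from the estimator and retains the latest $n$.
\item Among estimators that rule out no event allowed by the model, three classes coincide: total variation limits of Bayes estimators, standard parts of Bayes estimators for hyperfinite priors, and generalized Bayes estimators (Theorem~\ref{rep}).
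\end{enumerate}
In these statements the prior is $\sigma$-finite, gives positive marginal mass to every event allowed by the model, and \emph{adheres} to the model (Definition~\ref{gb}). An adherent prior is carried by the weak closure of $\cP$. In a location-scale family with a density, it is carried by $\cP$ itself. In a nonparametric model, it may live on singular distributions.

The main difficulty is to produce the prior. The classical proofs use the exponential form of the likelihood to bound a sequence of priors on compact sets, and then take a vague limit. No such bound is available here. Instead we use the exchangeability of past and future observations. It forces the marginal densities to converge after rescaling. We then take a limit of the \emph{joint} measures of parameter and data, localizing in the data. The limit is invariant under replacing old observations by new ones, and this invariance makes it factor into a prior and a likelihood.

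\subsection{Overview of the paper}

Section~\ref{s:prelim} fixes the definitions, and Section~\ref{s:prior} reviews earlier work. In Section~\ref{s:limits} we represent limits of Bayes estimators. In Section~\ref{s:cc} we prove the two main theorems. Section~\ref{s:app} identifies the priors in several models and gives two settings in which ordinary admissibility is characterized exactly. Section~\ref{s:other} treats integrated squared error and Poisson intensities. Section~\ref{s:ex} contains two examples that mark the limits of the results, and Section~\ref{s:rem} collects some remarks.

\section{Standard preliminaries}\label{s:prelim}

Let $S$ be a standard Borel space. By the Borel isomorphism theorem, we may fix a compact metrizable topology on $S$ that generates its Borel sets. The space $\cM$ of probability measures on $S$ is then compact and metrizable. Its Borel sets do not depend on this choice. The \emph{model} is a nonempty set $\cP\subseteq\cM$. Throughout, we assume that $\cP$ is dominated by a $\sigma$-finite measure.

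Fix integers $n,k\ge1$, and put $X=S^n$, $Y=S^k$, and $Z=X\times Y$. For $z=(x,y)\in Z$, write $x'\in X$ for the last $n$ coordinates of $z$. For $P\in\cM$, let $P_X$, $P_Y$, and $P_Z$ be the product measures on these spaces. For a measure $F$ on $\cM$, put
\[
F_X=\int P_X\,F(\dd P),\qquad F_Y=\int P_Y\,F(\dd P),\qquad F_Z=\int P_Z\,F(\dd P).
\]
We write $Qf$ for $\int f\,\dd Q$, and $\varepsilon_a$ for the point mass at $a$.

By the Halmos--Savage lemma \cite{HS}, there are $P^1,P^2,\ldots\in\cP$ such that $\nu=\sum_i2^{-i}\varepsilon_{P^i}$ satisfies $P_Z\ll\nu_Z$ for all $P\in\cP$. It follows that $P_X\ll\nu_X$ and $P_Y\ll\nu_Y$. Thus a set is $\nu_Z$-null exactly when it is null under every member of the model.

We use one observation three times. Given an i.i.d.\ sequence $z_1,z_2,\dots$ with law $P$, define the \emph{windows} $x^t=(z_{tk+1},\dots,z_{tk+n})$ for $t\ge0$. Then:
\begin{equation}\label{windows}
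\begin{gathered}
\text{each pair $(x^t,x^{t+1})$ is distributed as $(x,x')$ under $P_Z$,}\\
\text{and $x^0$ and $x^n$ are independent.}
\end{gathered}
\end{equation}

\subsection{Admissibility}

An \emph{estimator} is a Markov kernel $\delta$ from $X$ to $Y$. Its risk is
\[
r(P,\delta)=\int\KL(P_Y\,\|\,\delta(x))\,P_X(\dd x).
\]
The loss is convex, so we do not consider randomized choices of $\delta(x)$. An estimator has \emph{finite risk} if $r(P,\delta)<\infty$ for all $P\in\cP$. It is \emph{dominated} by $\delta'$ if $r(P,\delta')\le r(P,\delta)$ for all $P\in\cP$, with strict inequality for some $P$. It is \emph{admissible} if no estimator dominates it.

\begin{definition}
A \emph{tilt} of $\delta$ is a Borel function $g:Z\to(0,\infty)$ such that $\log g$ is bounded and $\int g(x,y)\,\delta(x,\dd y)=1$ for every $x$. We call $\delta$ \emph{tilt-admissible} unless some tilt satisfies $P_Z\log g\ge0$ for all $P\in\cP$, with strict inequality for some $P$.
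\end{definition}

If $g$ is a tilt, then $g\delta$ is an estimator, and $r(P,\delta)=r(P,g\delta)+P_Z\log g$. Hence every admissible estimator with finite risk is tilt-admissible. More precisely, an estimator $\delta$ with finite risk is tilt-admissible if and only if no estimator bounded above by a constant multiple of $\delta$ dominates it. Indeed, if such a $\delta'$ dominates $\delta$, then so does $(\delta+\delta')/2$, which has the form $g\delta$. The definition itself does not require finite risk.

\subsection{Generalized Bayes optimality}

\begin{definition}\label{gb}
Let $F$ be a $\sigma$-finite Borel measure on $\cM$.
\begin{enumerate}
\item $F$ is \emph{adherent} if every bounded Borel $f:Z\to\R$ that satisfies $P_Zf\ge0$ for all $P\in\cP$ also satisfies $P_Zf\ge0$ for $F$-almost all $P$.
\item $F$ is \emph{full} if $\nu_Z\ll F_Z$.
\item $\delta$ is the \emph{posterior predictive} of $F$ if $F_X$ is $\sigma$-finite and $F_Z=F_X\otimes\delta$.
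\item $\delta$ is \emph{generalized Bayes} if it is the posterior predictive of a full adherent $F$.
\end{enumerate}
\end{definition}

When $F_X$ is $\sigma$-finite, the measure $F(\dd P)P_X(\dd x)$ disintegrates into proper posteriors $F(\dd P\mid x)$. Condition (3) then says that $\delta(x)=\int P_Y\,F(\dd P\mid x)$ for $F_X$-almost all $x$.

Every $F$ carried by $\cP$ is adherent. Taking $f=-1_N$ for a $\nu_Z$-null set $N$ shows that $F_Z\ll\nu_Z$ whenever $F$ is adherent. The next lemma explains the name.

\begin{lemma}\label{closure}
Give $S$ any Polish topology that generates its Borel sets. Every adherent $F$ is carried by the corresponding weak closure of $\cP$ in $\cM$.
\end{lemma}
\begin{proof}
Let $\psi_1,\psi_2,\dots$ be bounded continuous functions that determine weak convergence. For rational $a_1,\dots,a_q$ and rational $\eta>0$, let
\[
f(z)=\sum_{i\le q}(\psi_i(z_1)-a_i)(\psi_i(z_2)-a_i)-\eta,
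\quad\text{so that}\quad P_Zf=\sum_{i\le q}(P\psi_i-a_i)^2-\eta .
\]
The sets $\{P:P_Zf<0\}$ form a countable base for the weak topology. By adherence, those that miss $\cP$ are $F$-null.
\end{proof}

\subsection{Recurrence}

The \emph{window chain} of $\delta$ is the Markov chain on $X$ that moves from $x$ to $x'$, with $y$ drawn from $\delta(x)$. Its transition operator is
\[
Ku(x)=\int u(x')\,\delta(x,\dd y).
\]

\begin{definition}
An estimator is \emph{recurrent} if, for every Borel $A\subseteq X$ and $\nu_X$-almost every $x\in A$, its window chain started at $x$ returns to $A$ with probability one.
\end{definition}

\section{Prior work}\label{s:prior}

Sacks \cite{Sacks} introduced generalized Bayes estimators and proved a complete class theorem for one-parameter exponential families. Brown \cite{Brown71} and Berger and Srinivasan \cite{BS} treated finitely many parameters. Brown and Farrell \cite{BF} gave complete class theorems for finitely many Poisson means. In infinite dimensions, Mandelbaum \cite{Man} characterized the admissible \emph{linear} estimators of a Gaussian mean.

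Under Kullback--Leibler loss, Aitchison \cite{Ait} showed that the Bayes estimator is the posterior predictive. The closest predecessor of Theorem~\ref{complete} is due to Brown, George, and Xu \cite[Thm.~5]{BGX}. They proved that generalized Bayes predictive densities form a complete class in the finite-dimensional normal location model. Komaki \cite{Kom11} proved that limits of Bayes predictive densities form an essentially complete class on finite sample spaces.

General theorems have used weaker forms of Bayes optimality. Stein \cite{Stein} characterized admissibility by sequences of priors, and Lemma~\ref{stein} below is a version of his argument. Heath and Sudderth \cite{HeS} used finitely additive priors, and Lane and Sudderth \cite{LS} applied them to betting against predictions. Duanmu and Roy \cite{DR} characterized extended admissibility by nonstandard priors, and Duanmu, Roy, and Schrittesser \cite{DRS} did the same for admissibility. These theories cover many losses, but they do not produce a $\sigma$-finite prior.

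The connection with recurrence began with \cite{Brown71} and was carried over to a Poisson mean by Johnstone \cite{Joh}. Eaton \cite{Eat} showed, in general models, that recurrence of a chain built from a \emph{given} improper prior implies almost admissibility for a large class of bounded problems. Lemma~\ref{suff} adapts his method. Lemma~\ref{nec} uses the familiar idea of improving an estimator by a superharmonic function, which Komaki \cite{Kom01} brought to prediction. Recent work relates Kullback--Leibler admissibility to Markov processes in infinitely divisible location models \cite{TM23,TM26} and in gamma models \cite{LK}. The chief novelty here is that the existence of the prior is a conclusion, and that it is reached in every dominated model.

Finally, identifying a joint measure through an invariance property is a device also used by Shamov \cite{Sha} for Gaussian multiplicative chaos. In that setting too, a mixture of singular laws can be absolutely continuous.

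\section{Limits of Bayes estimators}\label{s:limits}

Let $\delta_\nu$ be the posterior predictive of $\nu$. For a finite measure $G$ with finite support in $\cP$, write $G_X=m_G\nu_X$ and $G_Z=w_G\nu_Z$. The Bayes estimator is $\delta_G=d_G\delta_\nu$, where $d_G(x,y)=w_G(x,y)/m_G(x)$. We set $d_G=0$ where $m_G=0$, so that $\delta_G$ vanishes where Bayes' rule is undefined. We measure distance by
\[
\|\delta-\delta'\|=\int\|\delta(x)-\delta'(x)\|_{1}\,\nu_X(\dd x),
\]
where $\|\cdot\|_1$ is the total variation norm. Call $\delta$ \emph{supportive} if $\nu_Z\ll\nu_X\otimes\delta$.

In Lemmas~\ref{normalize}--\ref{adhere}, we assume that $\delta$ is supportive and that $\|\delta_{G_j}-\delta\|\to0$ for finitely supported $G_j$. We abbreviate $m_{G_j},w_{G_j},d_{G_j}$ to $m_j,w_j,d_j$. The assumptions imply that $\nu_X\otimes\delta=d\,\nu_Z$ for a function $d$ that is positive almost everywhere, and that $d_j\to d$ in $L^1(\nu_Z)$. Let $\sigma:Z\to Z$ move the first $k$ coordinates to the end, so that $\sigma z$ begins with $x'$.

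\subsection{Rescaling the priors}

\begin{lemma}\label{normalize}
After passing to a subsequence and reweighting the $G_j$ without changing their Bayes estimators, we have $m_j\to m$ almost everywhere, for some $m:X\to(0,\infty)$.
\end{lemma}
\begin{proof}
Pass to a subsequence along which $d_j\to d$ almost everywhere. Say that two sequences are \emph{comparable} if they are eventually positive and their ratio has a limit in $(0,\infty)$. By exchangeability, $\nu_Z$ is $\sigma$-invariant and $w_j\circ\sigma=w_j$ almost everywhere. Hence, for $\nu_Z$-almost all $z$ and all large $j$,
\[
\frac{m_j(x')}{m_j(x)}=\frac{d_j(z)}{d_j(\sigma z)}\longrightarrow\frac{d(z)}{d(\sigma z)}\in(0,\infty).
\]
Fix $P\in\cP$. By \eqref{windows}, the sequences $(m_j(x^0))_j$ and $(m_j(x^n))_j$ are almost surely comparable. The two windows are independent. By Fubini's theorem, there is therefore a deterministic positive sequence $c^P$ that is comparable to $(m_j(x))_j$ for $P_X$-almost all $x$.

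Choose these sequences so that any two comparable ones are equal. For each chosen $c$, let $E_c$ be the Borel set of $x$ for which $(m_j(x))_j$ is comparable to $c$. These sets are disjoint and have positive $\nu_X$-measure, so there are countably many. They cover almost all of $X$.

Replace $G_j\{P\}$ by $G_j\{P\}/c^P_j$. Since $P_Z$ is carried by $E_{c^P}\times Y$, this divides $m_j$ by $c_j$ on $E_c$ and divides $w_j$ by $c_j$ on $E_c\times Y$. Thus $d_j$ is unchanged almost everywhere, and the new $m_j$ converge as required.
\end{proof}

By Egorov's theorem, there are Borel sets $B_1\subseteq B_2\subseteq\cdots$, covering almost all of $X$, on each of which $m$ is bounded and $m_j\to m$ uniformly. Put $D_l=B_l\times Y$ and
\[
W=md\,\nu_Z=(m\nu_X)\otimes\delta .
\]
Since $w_j=m_jd_j$, we obtain
\begin{equation}\label{local}
(G_j)_Z\to W\quad\text{in total variation on each $D_l$.}
\end{equation}

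\subsection{Constructing the prior}

\begin{lemma}\label{construct}
There is a full $\sigma$-finite measure $F$ on $\cM$ with $F_X=m\nu_X$ and $F_Z=W$. Along a subsequence, $P_X(B_l)\,G_j(\dd P)$ converges weakly to $P_X(B_l)\,F(\dd P)$ for every $l$.
\end{lemma}
\begin{proof}
Let $J_j(\dd P,\dd z)=G_j(\dd P)P_Z(\dd z)$. By \eqref{local}, the restrictions of $J_j$ to $\cM\times D_l$ have bounded mass. The space $\cM\times Z$ is compact, so along a diagonal subsequence these restrictions converge weakly for every $l$. Call the limits $J^l$. The $Z$-marginal of $J^l$ is the restriction of $W$ to $D_l$.

The convergence extends to test functions $\kappa(P)\varphi(z)$ with $\kappa$ continuous and $\varphi$ bounded and Borel. To see this, approximate $\varphi$ in $L^1(W|_{D_l})$ by continuous functions with the same bound, and use \eqref{local}. In particular, $J^l$ is the restriction of $J^{l+1}$ to $\cM\times D_l$. The $J^l$ therefore increase to a $\sigma$-finite measure $J$ with $Z$-marginal $W$, and
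\begin{equation}\label{stable}
J_j(\kappa\varphi)\to J(\kappa\varphi)
\end{equation}
whenever $\kappa\in C(\cM)$ and $\varphi$ is bounded, Borel, and zero outside some $D_l$. Let $H$ be the image of $J$ on $\cM\times X$. We establish two properties of $J$.

First, $J(\dd P,\dd x,\dd y)=H(\dd P,\dd x)P_Y(\dd y)$. Indeed, let $\psi\in C(Y)$ and let $A\subseteq B_l$ be Borel. The functions $\kappa(P)1_A(x)\psi(y)$ and $\kappa(P)(P_Y\psi)1_A(x)$ have the same integral under each $J_j$. As $P\mapsto P_Y\psi$ is continuous, \eqref{stable} shows that they have the same integral under $J$.

Second, $J$ is invariant under $(P,z)\mapsto(P,\sigma z)$. Each $J_j$ is invariant. If $\varphi$ vanishes outside $D_l\cap\sigma D_l$, then \eqref{stable} applies to both $\varphi$ and $\varphi\circ\sigma$. So $J$ agrees with its image on $\cM\times(D_l\cap\sigma D_l)$. The sets $D_l\cap\sigma D_l$ increase to a set of full $\nu_Z$-measure, and both measures have $Z$-marginals that are absolutely continuous with respect to $\nu_Z$. This proves the invariance.

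Together, the two properties say that $H$ is invariant for the Markov kernel that keeps $P$, draws $y$ from $P_Y$, and replaces $x$ by $x'$. After $n$ steps, the second component has law $P_X$, wherever it started. Hence, writing $F$ for the $\cM$-marginal of $H$,
\[
H(\dd P,\dd x)=F(\dd P)\,P_X(\dd x).
\]
It follows that $F_X=m\nu_X$ and $F_Z=W$. Choose $\chi>0$ on $X$ with $F_X\chi<\infty$. Then $P\mapsto P_X\chi$ is strictly positive and $F$-integrable, so $F$ is $\sigma$-finite. It is full because $md>0$ almost everywhere. The last assertion is \eqref{stable} with $\varphi=1_{D_l}$.
\end{proof}

\begin{lemma}\label{adhere}
The measure $F$ is adherent.
\end{lemma}
\begin{proof}
Fix $l$, and put $\tilde G_j=P_X(B_l)\,G_j$ and $\tilde F=P_X(B_l)\,F$. Let $\eta>0$. Starting from $l_0=l$, choose $l_1,\dots,l_n$ in turn so that the sets
\[
N_t=\{z:x\in B_{l_t},\ x'\notin B_{l_{t+1}}\},\qquad 0\le t<n,
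\]
satisfy $W(N_t)<\eta/n$. This is possible because $W$ is finite on $D_{l_t}$ and $W\ll\nu_Z$. By \eqref{windows} and a union bound, every $P\in\cM$ satisfies
\[
P_X(B_l)\,P_X(X\setminus B_{l_n})\le\sum_{t<n}P_Z(N_t).
\]
Write $D=D_{l_n}$. For Borel $\varphi:Z\to[0,1]$, we get $P_X(B_l)\,P_Z\varphi\le\sum_tP_Z(N_t)+P_Z(\varphi1_D)$. Integrating over $P$ and using \eqref{local} gives
\begin{equation}\label{ui}
\max\Big\{\tilde F_Z\varphi,\ \limsup_j\,(\tilde G_j)_Z\varphi\Big\}\le\eta+W(\varphi1_D).
\end{equation}

Now let $f$ be Borel, with $|f|\le\frac12$ and $P_Zf\ge0$ for all $P\in\cP$. Choose a continuous $f'$ with $|f'|\le\frac12$ and $W(|f-f'|1_D)<\eta$. Let $\kappa:\cM\to[0,1]$ be continuous. By Lemma~\ref{construct} and two applications of \eqref{ui},
\[
\int\kappa\,P_Zf\,\dd\tilde F\ \ge\ \int\kappa\,P_Zf'\,\dd\tilde F-2\eta
\ =\ \lim_j\int\kappa\,P_Zf'\,\dd\tilde G_j-2\eta\ \ge\ -4\eta .
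\]
Since $\eta$ and $\kappa$ are arbitrary, $P_Zf\ge0$ for $\tilde F$-almost all $P$. Finally, $F$-almost every $P$ gives positive mass to some $B_l$, because $F_X\ll\nu_X$.
\end{proof}

\subsection{The representation theorem}

Nonstandard analysis enters only in statement (2) below, for which we use the notation of \cite{DR}.

\begin{theorem}\label{rep}
Let $\cP$ be dominated and let $\delta$ be a supportive estimator. The following statements are equivalent:
\begin{enumerate}
\item $\|\delta_{G_j}-\delta\|\to0$ for some sequence of finitely supported priors $G_j$ on $\cP$.
\item ${}^*\|\delta_\Pi-{}^*\delta\|$ is infinitesimal for some internal prior $\Pi$ on a hyperfinite subset of ${}^*\cP$.
\item $\delta$ is generalized Bayes.
\end{enumerate}
\end{theorem}
\begin{proof}
By transfer, (1) and (2) both say that $\inf_G\|\delta_G-\delta\|=0$. Lemmas~\ref{normalize}--\ref{adhere} show that (1) implies (3).

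Assume (3), with prior $F$. Write $F_Z=w\nu_Z$ and $F_X=m\nu_X$, where $0<m<\infty$ almost everywhere. Let $F^j$ be finite restrictions of $F$ that increase to $F$, with corresponding densities $w^j\uparrow w$ and $m^j\uparrow m$.

Each $w^j$ lies in the closed convex cone in $L^1(\nu_Z)$ generated by the densities of $P_Z$, $P\in\cP$. Otherwise the Hahn--Banach theorem would give a bounded $f$ with $P_Zf\ge0$ on $\cP$ and $F^j_Zf<0$, contrary to adherence. So there are finitely supported $G_j$ with $\|w_{G_j}-w^j\|_{L^1}<2^{-j}$, and hence $\|m_{G_j}-m^j\|_{L^1}<2^{-j}$. Then $d_{G_j}\to w/m$ almost everywhere. Since $\nu_Z(d_{G_j})\le1=\nu_Z(w/m)$, Scheff\'e's lemma gives convergence in $L^1(\nu_Z)$. Normalizing the $G_j$ yields (1).
\end{proof}

\section{Complete class theorems}\label{s:cc}

We begin with a separation argument, stated in a form that also serves in Section~\ref{s:other}. One should read $\Gamma_\theta(c)$ as the reduction in risk at $\theta$ obtained by moving from $c_0$ to $c$.

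\begin{lemma}\label{stein}
Let $C$ be a closed convex subset of a Hilbert space, and let $c_0\in C$. For each $\theta$ in a set $\Theta$, let $\Gamma_\theta:C\to[-\infty,\infty)$ be concave and upper semicontinuous, with $\Gamma_\theta(c_0)=0$. Fix $\theta_0\in\Theta$. Suppose that $\{\Gamma_{\theta_0}\ge-1\}$ is bounded, and that no $c$ has both $\Gamma_{\theta_0}(c)>0$ and $\Gamma_\theta(c)\ge0$ for all $\theta$.

Then, for every $\epsilon>0$, there is a finitely supported measure $G$ with $G\{\theta_0\}=1$ such that $\int\Gamma_\theta(c)\,G(\dd\theta)\le\epsilon$ for every $c$ at which all the $\Gamma_\theta$ are finite.
\end{lemma}
\begin{proof}
Put $\Gamma'_\theta=\Gamma_\theta-\epsilon1_{\theta=\theta_0}$. For finite $T\ni\theta_0$ and $\eta\in(0,1)$, the set
\[
\{c\in C:\Gamma'_\theta(c)\ge-\eta\text{ for all }\theta\in T\}
\]
is closed, convex, and bounded, hence weakly compact. These sets are directed downward and have empty intersection. So one of them is empty.

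For this $T$ and $\eta$, the convex set of $v\in\R^T$ that lie below $(\Gamma'_\theta(c))_{\theta\in T}$ for some $c$ is disjoint from $[-\eta,\infty)^T$. A separating hyperplane gives a probability vector $p$ with $\sum_\theta p_\theta\Gamma'_\theta(c)\le-\eta$ whenever the terms are finite. Taking $c=c_0$ shows that $p_{\theta_0}>0$. Let $G=p/p_{\theta_0}$.
\end{proof}

\begin{lemma}\label{limit}
Every tilt-admissible estimator is generalized Bayes.
\end{lemma}
\begin{proof}
We first show that $\delta$ is supportive. Let $(\nu_X\otimes\delta)(N)=0$. Removing from $N$ the fibers over a $\nu_X$-null set does not change $\nu_Z(N)$, so we may assume that $\delta(x,N_x)=0$ for every $x$. Then $1+1_N$ is a tilt, and tilt-admissibility forces $\nu_Z(N)=0$.

Let $C\subseteq L^2(\nu_X\otimes\delta)$ consist of the classes of tilts with $|g-1|\le\frac12$. This set is closed, convex, and bounded. The functions $\Gamma_P(g)=P_Z\log g$ are concave. They are well defined and continuous on $C$ because $\delta$ is supportive. Apply Lemma~\ref{stein} with $c_0=1$, $\theta_0=P^i$, and $\epsilon=j^{-2}$, and sum the resulting measures over $i\le j$. This gives $G_j$ such that
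\[
G_j\{P^i\}\ge1\quad(i\le j),\qquad (G_j)_Z\log g\le1/j\quad(g\in C).
\]

Let $A\subseteq Z$ be the set where the density of $\nu_X\otimes\delta_{G_j}$ with respect to $\nu_X\otimes\delta$ exceeds one. Put $\tau(x)=(\delta_{G_j}(x,A_x)-\delta(x,A_x))^+$. For $(G_j)_X$-almost all $x$, this equals $\frac12\|\delta_{G_j}(x)-\delta(x)\|_1$. The function
\[
g(x,y)=1+\tfrac12\tau(x)\big(1_A(x,y)-\delta(x,A_x)\big)
\]
belongs to $C$. Since $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, we obtain
\[
\frac1j\ \ge\ (G_j)_Z\log g\ \ge\ \frac14\int\tau^2\,\dd(G_j)_X .
\]
Hence $\|\delta_{G_j}(x)-\delta(x)\|_1\to0$ in $L^2(P^i_X)$ for every $i$. By dominated convergence over $i$, we have $\|\delta_{G_j}-\delta\|\to0$. Theorem~\ref{rep} completes the proof.
\end{proof}

\begin{lemma}\label{nec}
Every tilt-admissible estimator is recurrent.
\end{lemma}
\begin{proof}
Fix a Borel set $A$. Let $u(x)$ be one plus the probability that the window chain started at $x$ visits $A$ at some time $t\ge0$. Then $1\le Ku\le u\le2$. Moreover, $Ku<u$ exactly at those points of $A$ from which return is not certain. The function $g(z)=u(x')/Ku(x)$ is a tilt. Under $P_Z$, the windows $x$ and $x'$ have the same law, so
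\[
P_Z\log g=P_X(\log u-\log Ku)\ge0\qquad(P\in\cP).
\]
Tilt-admissibility forces $Ku=u$ almost everywhere.
\end{proof}

\begin{lemma}\label{suff}
Every recurrent generalized Bayes estimator is tilt-admissible.
\end{lemma}
\begin{proof}
Let $F$ be the prior. The measure $F_X$ is equivalent to $\nu_X$. It is invariant for $K$, because $x'$ has distribution $F_X$ under $F_Z=F_X\otimes\delta$.

Fix $A$ with $F_X(A)<\infty$, and let $T\ge0$ be the first time the window chain is in $A$. For $\beta\in(0,1)$, put $u(x)=\mathbb E_x\beta^T$. Then $0\le u\le1$. Also $u\le\sum_{t\ge0}\beta^tK^t1_A$, so $u$ is $F_X$-integrable. We have $u=1$ on $A$ and $u=\beta Ku$ off $A$. Therefore
\[
\int(u(x)-u(x'))^2\,\dd F_Z=2\int u\,(u-Ku)\,\dd F_X\le2\int_A(1-Ku)\,\dd F_X .
\]
By recurrence, the right side tends to zero as $\beta\uparrow1$.

Let $J(\dd P,\dd z)=F(\dd P)P_Z(\dd z)$ and $h(P)=P_Xu$. Then $h\in L^2(F)$ by Jensen's inequality. By \eqref{windows} and Minkowski's inequality,
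\[
\operatorname{Var}_{P_X}(u)=\tfrac12\,\mathbb E\big(u(x^0)-u(x^n)\big)^2\le\tfrac{n^2}2\,P_Z\big(u(x)-u(x')\big)^2 .
\]
Thus $\eta^2:=\int(h(P)-u(x))^2\,\dd J\to0$ as $\beta\uparrow1$.

Suppose that $e^f$ is a tilt, with $|f|\le b$ and $P_Zf\ge0$ for all $P\in\cP$. By adherence, $\int h^2f\,\dd J\ge0$. Put $a^2=\int u(x)^2f^2\,\dd F_Z$, which is finite, and let $c=e^{-b}/2$. Since $F_Z=F_X\otimes\delta$, we have $\int u^2(e^f-1)\,\dd J=0$. Since $e^f-1-f\ge cf^2$, it follows that $\int u^2f\,\dd J\le-ca^2$. By the Cauchy--Schwarz inequality,
\[
0\le\int h^2f\,\dd J=\int\big(u^2+2u(h-u)+(h-u)^2\big)f\,\dd J\le-ca^2+2a\eta+b\eta^2 .
\]
So $a\to0$ as $\beta\uparrow1$. But $a^2\ge\int_{A\times Y}f^2\,\dd F_Z$, and hence $f=0$ almost everywhere on $A\times Y$. As $F_X$ is $\sigma$-finite and $F$ is full, $f$ vanishes $\nu_Z$-almost everywhere. Thus $P_Zf=0$ for every $P\in\cP$.
\end{proof}

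Lemmas~\ref{limit}--\ref{suff} yield the characterization.

\begin{theorem}\label{main}
Let $\cP$ be a dominated model on a standard Borel space. For every estimator $\delta$, the following statements are equivalent:
\begin{enumerate}
\item $\delta$ is tilt-admissible.
\item $\delta$ is generalized Bayes and recurrent.
\end{enumerate}
\end{theorem}

We turn to ordinary admissibility. We use Koml\'os' theorem \cite{Komlos}: every bounded sequence in $L^1$ of a probability space has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function.

\begin{theorem}\label{complete}
Let $\cP$ be a dominated model on a standard Borel space. Under Kullback--Leibler loss, every admissible estimator with finite risk is generalized Bayes and recurrent. Every inadmissible estimator with finite risk is dominated by an admissible one. In particular, the recurrent generalized Bayes estimators form a complete class among the estimators with finite risk.
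\end{theorem}
\begin{proof}
The first assertion follows from Theorem~\ref{main}. For the second, let $\delta$ have finite risk, and let $\mathcal D$ be the convex set of estimators whose risk is nowhere larger. It suffices to find an admissible member of $\mathcal D$. Choose $a_i>0$ so that $\Phi(\delta')=\sum_ia_i\,r(P^i,\delta')$ is finite at $\delta$. Choose $\delta_j\in\mathcal D$ with $\Phi(\delta_j)\to\inf_{\mathcal D}\Phi$.

Let $q_j(x,y)$ be a jointly measurable density of the part of $\delta_j(x)$ that is absolutely continuous with respect to $\nu_Y$. The function
\begin{equation}\label{ell}
\ell(p,q)=p\log(p/q)-p+q
\end{equation}
is nonnegative, convex, and lower semicontinuous on $[0,\infty)^2$, with the usual conventions. For $P\in\cP$, put $p=\dd P_Y/\dd\nu_Y$ and $R(P,q)=\iint\ell(p,q)\,\dd\nu_Y\,\dd P_X$. Then $R(P,q_j)\le r(P,\delta_j)$.

Let $q$ be a Koml\'os limit of the $q_j$ with respect to $\nu_X\otimes\nu_Y$. Convexity and Fatou's lemma give
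\[
R(P,q)\le r(P,\delta)\quad(P\in\cP),\qquad\sum_ia_iR(P^i,q)\le\inf_{\mathcal D}\Phi .
\]
In particular, $0<\int q(x,y)\,\nu_Y(\dd y)<\infty$ for almost all $x$. Normalize $q(x,\cdot)\nu_Y$ to obtain an estimator $\delta^*$. The inequality $\log t\le t-1$ gives $r(P,\delta^*)\le R(P,q)$. So $\delta^*$ minimizes $\Phi$ over $\mathcal D$.

Suppose that the risk of $\delta'$ is nowhere larger than that of $\delta^*$. Then $\delta'$ and $(\delta'+\delta^*)/2$ also minimize $\Phi$ over $\mathcal D$. By strict convexity of $-\log$, the densities of $\delta'$ and $\delta^*$ agree $P^i_Z$-almost everywhere for every $i$, hence $\nu_Z$-almost everywhere. The two risks are therefore equal, and $\delta^*$ is admissible.
\end{proof}

\section{Applications to particular models}\label{s:app}

\subsection{Where the prior lives}

Theorem~\ref{complete} applies to every exponential family, of finite or infinite dimension, and Lemma~\ref{closure} locates the prior. For example, in the Gaussian sequence model $\{N(\theta,I):\theta\in\ell^2\}$ on $\R^\N$, the weak closure consists of the laws $N(\theta,I)$ with $\theta\in\R^\N$. The prior is therefore a $\sigma$-finite measure on $\R^\N$. The next result needs no exponential structure and no assumption on smoothness or tails.

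\begin{corollary}
Let $\cP$ be the location family on $\R^d$, or the location-scale family on $\R$, generated by an arbitrary Lebesgue density. Every admissible estimator with finite risk is the posterior predictive of a $\sigma$-finite measure on the parameter space.
\end{corollary}
\begin{proof}
A location family is weakly closed, because a tight sequence of translates has bounded shifts. By the convergence of types theorem, the closure of a location-scale family adds only point masses. The prior $F$ gives these no mass, since $F_Z\ll\nu_Z$ implies that $F_Z\{z_1=z_2\}=0$. In both cases, the parametrization is a continuous injection, hence a Borel isomorphism onto $\cP$.
\end{proof}

In a fully nonparametric model, adherence reduces to absolute continuity of the marginal.

\begin{corollary}
Let $\cP$ be a family of Lebesgue densities on $[0,1)$ that contains all dyadic histograms. An estimator is tilt-admissible if and only if it is recurrent and is the posterior predictive of a $\sigma$-finite $F$ for which $F_Z$ is equivalent to Lebesgue measure.
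\end{corollary}
\begin{proof}
Here $\nu_Z$ is equivalent to Lebesgue measure. By Theorem~\ref{main}, it suffices to show that $F_Z\ll\nu_Z$ implies adherence. Let $F'$ be a finite restriction of $F$. Replacing each $P$ by its histogram at level $L$ replaces the density of $F'_Z$ by its averages over dyadic cubes. These averages converge in $L^1$ as $L\to\infty$. So if $f$ is bounded and $P_Zf\ge0$ on $\cP$, then $F'_Zf\ge0$. As $F'$ is arbitrary, $F$ is adherent.
\end{proof}

\subsection{Exact conditions for ordinary admissibility}

Duanmu and Roy \cite[\S6]{DR} identify extended admissibility with Bayes optimality when the parameter space is compact and all risk functions are continuous. For the present loss, we can characterize admissibility itself, without assuming continuity. The hypothesis below holds, for example, for every closed bounded convex set of densities in $L^p(\mu)$, $1<p<\infty$.

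\begin{theorem}
Let $\mu$ be a probability measure, and let $\cP$ be a weakly compact set of densities in $L^1(\mu)$. An estimator with finite risk is admissible if and only if it is the posterior predictive of a full probability measure on $\cP$.
\end{theorem}
\begin{proof}
Let $\delta$ be admissible, and take $F$ from Theorem~\ref{complete}. The set $\cP$ is compact in $\cM$, so it carries $F$ by Lemma~\ref{closure}. For $P\in\cP$ with density $p$, and for any $c>0$,
\[
P_X(B)\le nP\{p>c\}+c^n\mu^n(B).
\]
The densities are uniformly integrable, by the Dunford--Pettis theorem, and $F_X$ is $\sigma$-finite. So there is a set $A$ with $F_X(A)<\infty$ and $P_X(A)\ge\frac12$ for all $P\in\cP$. Hence $F$ is finite and can be normalized.

Conversely, let $\delta$ be the posterior predictive of a full probability measure $F$ on $\cP$. Let $F^c$ be the restriction of $F$ to $\{P:r(P,\delta)\le c\}$. Its mass $\alpha_c$ tends to one as $c\to\infty$. Let $\delta^c$ be its posterior predictive. For every estimator $\delta'$, we have the standard identity \cite{Ait}
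\[
\int r(P,\delta')\,\dd F^c=\int r(P,\delta^c)\,\dd F^c+\int\KL(\delta^c(x)\,\|\,\delta'(x))\,\dd F^c_X .
\]
For $\delta'=\delta$, the left side is finite. By the chain rule for relative entropy, the last term is then at most
\[
\alpha_c\,\KL(F^c_Z/\alpha_c\,\|\,F_Z)\le\alpha_c\log(1/\alpha_c).
\]
The same bound follows for any $\delta'$ whose risk is nowhere larger than that of $\delta$. By Pinsker's inequality, $\int\|\delta(x)-\delta'(x)\|_1^2\,\dd F^c_X\to0$. Since $F^c_X\uparrow F_X$ and $F$ is full, $\delta'=\delta$ almost everywhere. So $\delta$ is admissible.
\end{proof}

In the following noncompact model, the recurrence criterion also decides ordinary admissibility.

\begin{theorem}\label{countable}
Let $S$ be countable, let $\cP$ consist of all finitely supported distributions, and let $n=k=1$. An estimator with finite risk is admissible if and only if it is generalized Bayes and recurrent.
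\end{theorem}
\begin{proof}
Only sufficiency remains to be shown. Let $F$ be the prior, and write $m(x)=F_X\{x\}$ and $w(x,y)=F_Z\{(x,y)\}$. Suppose that the risk of $\delta'$ is nowhere larger than that of $\delta$. Both kernels have strictly positive entries, since their risks are finite. Put $f=\log(\delta'/\delta)$. Then $\sum_{x,y}v(x)v(y)f(x,y)\ge0$ for every finitely supported $v\ge0$.

Fix $x_0$ and a finite set $B\ni x_0$. Let $u(x)$ be the probability that the window chain started at $x$ visits $x_0$ before leaving $B$. Take $v(x)=u(x)P\{x\}$ and integrate with respect to $F$. With $\delta_u(x,y)=u(y)\delta(x,y)/Ku(x)$, the result is
\[
\sum_xm\,u\,Ku\ \KL(\delta_u\|\delta')\ \le\ \sum_xm\,u\,Ku\ \KL(\delta_u\|\delta).
\]
Relative entropy is at most the $\chi^2$-divergence, so $\KL(\delta_u(x)\|\delta(x))\le\operatorname{Var}_{\delta(x)}(u)/Ku(x)^2$. Also $u\le Ku$ off $x_0$, and $Ku(x_0)\ge\delta(x_0,x_0)$. The right side is therefore at most
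\[
\frac1{\delta(x_0,x_0)}\sum_{x,y}w(x,y)(u(x)-u(y))^2=\frac{2m(x_0)(1-Ku(x_0))}{\delta(x_0,x_0)} .
\]
By recurrence, this tends to zero as $B\uparrow S$. Hence $\delta_u(x_0)$ converges to both $\delta(x_0)$ and $\delta'(x_0)$. As $x_0$ is arbitrary, $\delta'=\delta$.
\end{proof}

\section{Other losses}\label{s:other}

\subsection{Integrated squared error}

Theorem~\ref{rep} does not mention the loss. It can therefore be used for other losses whose Bayes estimator is the posterior predictive.

\begin{theorem}
Let $k=1$, let $\mu$ be a probability measure, and let $\cP$ be a set of densities in $L^2(\mu)$ that contains the constant $1$. Suppose that a density estimator $q(x,\cdot)$ has finite risk under the loss $\int(q-p)^2\,\dd\mu$ and is admissible among density-valued estimators. If $q>0$ almost everywhere, then $q$ is generalized Bayes.
\end{theorem}
\begin{proof}
Here $\nu_Z$ is equivalent to $\mu^{n+1}$, so $q$ is supportive. Let $C$ be the set of density estimators in $L^2(\mu^{n+1})$, and let $\Gamma_P$ be the reduction in risk relative to $q$. It is concave, and it is upper semicontinuous by Fatou's lemma. Lemma~\ref{stein} applies with $\theta_0=\mu$.

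The Bayes estimator $q_G$ for the resulting $G$ takes values in the convex hull of finitely many elements of $L^2(\mu)$, so it has finite risk. Since $G_X\ge\mu^n$,
\[
\epsilon\ge\int\Gamma_P(q_G)\,\dd G=\iint(q-q_G)^2\,\dd\mu\,\dd G_X\ge\int(q-q_G)^2\,\dd\mu^{n+1}.
\]
Letting $\epsilon\to0$ gives statement (1) of Theorem~\ref{rep}.
\end{proof}

\subsection{The intensity of a Poisson process}

Let $\mu$ be a probability measure on $S$, and let $\Theta$ be a set of nonnegative functions in $L^1(\mu)$. We observe a Poisson process with intensity $\lambda\in\Theta$. Thus a list $x\in S^t$ of $t\ge0$ points, in random order, has density $e^{-\mu\lambda}\prod_i\lambda(x_i)/t!$ with respect to $\mu^t$. An intensity estimator is a measurable function $a(x,s)\ge0$. The \emph{entropy loss} is $\int\ell(\lambda(s),a(x,s))\,\mu(\dd s)$, with $\ell$ as in \eqref{ell}.

Let $\cM_+$ be the locally compact space of finite measures on $S$. We call $a$ \emph{generalized Bayes under} a $\sigma$-finite measure $F$ on $\cM_+$ if, for every $t\ge0$,
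\begin{equation}\label{pgb}
\int\Lambda^t\,e^{-\Lambda(S)}\,F(\dd\Lambda)=m_t\,\mu^t
\qquad\text{and}\qquad a(x,s)=\frac{m_{t+1}(x,s)}{m_t(x)}
\end{equation}
almost everywhere, for some functions $m_t:S^t\to(0,\infty)$. Here $\Lambda^t$ is the product measure. Equation \eqref{pgb} says that $a(x,\cdot)\mu$ is the posterior mean of the intensity measure.

\begin{theorem}\label{poisson}
Suppose that $\Theta$ contains the constant $1$. Under entropy loss, every admissible intensity estimator with finite risk is generalized Bayes under a measure carried by the weak closure of $\{\lambda\mu:\lambda\in\Theta\}$.
\end{theorem}
\begin{proof}
Let $a$ be the estimator. Finite risk at $1$ gives $a>0$ almost everywhere. Since $\ell(\lambda,a)\ge a/2-\lambda\log2$, we also have $\mathbb E_\lambda\int a\,\dd\mu<\infty$ for every $\lambda\in\Theta$.

Let $C$ be the set of functions $g(x,s)$ with $|g-1|\le\frac12$, equipped with the $L^2$ norm of $\mathbb E_1\otimes\mu$. The reduction in risk obtained by using $ga$ is
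\[
\Gamma_\lambda(g)=\mathbb E_\lambda\int\big(\lambda\log g-(g-1)a\big)\,\dd\mu .
\]
It is finite, concave, and continuous on $C$. Lemma~\ref{stein} gives finitely supported $G_j$ with $G_j\{1\}=1$ and $\int\Gamma_\lambda\,\dd G_j\le1/j$ on $C$.

Let $a_j$ be the posterior mean under $G_j$, and take $g=1+(a_j-a)/(2a_j+2a)$. Then
\[
a_j\log g-(g-1)a\ge\frac{(a_j-a)^2}{4(a_j+a)},\qquad\text{so}\qquad
\mathbb E_1\int\frac{(a_j-a)^2}{a_j+a}\,\dd\mu\le\frac4j .
\]
By the Cauchy--Schwarz inequality, $\Delta_j=\mathbb E_1\int|a_j-a|\,\dd\mu$ satisfies $\Delta_j^2\le\frac4j(\Delta_j+2\mathbb E_1\int a\,\dd\mu)$. Hence $a_j\to a$ in $L^1(\mu^{t+1})$ for every $t$.

Let $Q_j^t(\dd\Lambda,\dd x)=G_j(\dd\Lambda\mid x)\,\mu^t(\dd x)$, a probability measure on $\cM_+\times S^t$. Its mean of $\Lambda(S)$ is $\int a_j\,\dd\mu^{t+1}$, which is bounded in $j$. So, along a subsequence, $Q^t_j$ converges weakly to a probability measure $Q^t$ for every $t$. Bayes' rule gives
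\[
Q_j^t(\dd\Lambda,\dd x)\,\Lambda(\dd s)=a_j(x,s)\,Q_j^{t+1}(\dd\Lambda,\dd x,\dd s).
\]
Integrate a continuous function of compact support against both sides. The left side converges by weak convergence. On the right, $Q_j^{t+1}$ and $Q^{t+1}$ have marginal $\mu^{t+1}$. We may therefore replace $a_j$ by a continuous $L^1$-approximation of $a$, with an error that is uniformly small for large $j$. This gives
\[
Q^t(\dd\Lambda,\dd x)\,\Lambda(\dd s)=a(x,s)\,Q^{t+1}(\dd\Lambda,\dd x,\dd s).
\]
Define $m_0=1$ and $m_{t+1}(x,s)=m_t(x)a(x,s)$. By induction,
\[
Q^0(\dd\Lambda)\,\Lambda^t(\dd x)=m_t(x)\,Q^t(\dd\Lambda,\dd x).
\]
Integrating out $\Lambda$ shows that $F=e^{\Lambda(S)}Q^0$ satisfies \eqref{pgb}. The weak limit $Q^0$ is carried by the stated closure.
\end{proof}

\section{Some Examples}\label{s:ex}

The first example shows that Theorem~\ref{main} becomes false if tilt-admissibility is replaced by admissibility, even for estimators with finite risk.

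\begin{example}\label{tower}
Let $S=\{1,2,\dots\}$ and $n=k=1$. Put $t_1=100$ and $t_{i+1}=e^{t_i}$. The model consists of the laws
\[
P^i=(1-t_i^{-1})\,\varepsilon_i+t_i^{-1}\varepsilon_{i+1},\qquad i\ge1 .
\]
Let $F\{P^i\}=t_i$, and let $\delta$ be its posterior predictive, which has finite risk. We have $F_X\{i+1\}=t_{i+1}$ and $F_Z\{(i+1,i)\}=1-t_i^{-1}$. The window chain is a birth and death chain whose edge conductances are at most one. It is therefore recurrent, and $\delta$ is tilt-admissible.

Now define $\delta'(1)=\delta(1)$ and $\delta'(i)=(1-t_i^{-1/2})\delta(i)+t_i^{-1/2}\varepsilon_{i-1}$ for $i\ge2$. Consider the integral of $\log(\delta'/\delta)$ against $t_iP^i_Z$. The point $(i+1,i)$ has weight at least $\frac12$, and $\delta'/\delta\ge t_{i+1}^{1/2}$ there. The points with $x=i$ have total weight at most $t_i$, and $\log(\delta'/\delta)\ge-2t_i^{-1/2}$ there. The remaining point $(i+1,i+1)$ contributes at least $-1$. Hence
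\[
t_i\big(r(P^i,\delta)-r(P^i,\delta')\big)\ge\tfrac14t_i-2\sqrt{t_i}-1>0
\]
for every $i$, and $\delta$ is inadmissible.
\end{example}

The second example shows that the closure in Theorem~\ref{poisson} is needed, and that adding all integrable intensities to the parameter space would not be enough.

\begin{example}\label{cascade}
Let $\mu$ be Lebesgue measure on $S=[0,1)$, and let $\Theta$ consist of all bounded intensities. Write $N(I)$ for the number of observed points in $I$, and $I_l(s)$ for the dyadic interval of length $2^{-l}$ that contains $s$. Define
\begin{equation}\label{polya}
a(x,s)=\frac{1+N(S)}2\prod_{l\ge1}\frac{2+2N(I_l(s))}{2+N(I_{l-1}(s))}.
\end{equation}
Unless $s$ is an observed point, only finitely many factors differ from one.

Let $F$ be the law of the random measure whose total mass is standard exponential, and in which each dyadic interval divides its mass between its halves in an independent uniform proportion. This multiplicative cascade is a randomly scaled Dubins--Freedman prior \cite{DF}.
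\end{example}

\begin{theorem}
In Example~\ref{cascade}, the estimator $a$ has finite risk and is admissible. It is generalized Bayes under $F$, and only under multiples of $F$. The measure $F$ is carried by the measures that are singular with respect to $\mu$.
\end{theorem}
\begin{proof}
Let $F_L$ be the prior on $\Theta$ obtained by spreading the mass uniformly within each dyadic interval of level $L$. By conjugacy, its posterior mean $a_L$ is \eqref{polya} with the product stopped at $l=L$. The mass that $a_l$ assigns to an interval of level $l$ is at most $(1+N(S))/(2+N(S))$ times the mass of its parent. So the occupied intervals have total mass tending to zero, while $a=a_l$ on the unoccupied ones. It follows that
\begin{equation}\label{cells}
\int_Ia\,\dd\mu=\int_Ia_L\,\dd\mu\quad\text{for every interval $I$ of level $L$.}
\end{equation}
Moreover,
\[
\log\frac{a_L}{a}(s)\le\frac12\sum_{l\ge L}N(I_l(s)),
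\]
and the average of the right side over such an $I$ is $N(I)$. Taking $L=0$ shows that $a$ has finite risk at every bounded $\lambda$.

Under $F_L$, the Bayes risk of $a_L$ is finite, because that of the constant estimator $1$ is. The Bayes risk of any estimator $a'$ exceeds it by $\mathbb E\int\ell(a_L,a')\,\dd\mu$. For $a'=a$, the preceding displays give
\[
\mathbb E\int\ell(a_L,a)\,\dd\mu\le\sum_I\mathbb E[N(I)\Lambda(I)]=\sum_I\mathbb E[\Lambda(I)^2]=2(2/3)^L .
\]
The same bound therefore holds for every $a'$ whose risk is nowhere larger than that of $a$.

The marginal density of $t$ points under $F_L$ is $m^L_t/t!$, where $m^L_0=\frac12$ and $m^L_{t+1}=m^L_ta_L$. As $L\to\infty$, the function $m_t^L$ converges almost everywhere to the positive function $m_t$ defined by the same recursion with $a$. Fatou's lemma now gives $\ell(a,a')=0$ almost everywhere. So $a$ is admissible.

By \eqref{cells} and induction, $m_t$ and $m^L_t$ have the same integral over each dyadic cube of level $L$. Hence $F$ satisfies \eqref{pgb}. If $F'$ also does, then after rescaling, $e^{-\Lambda(S)}F'$ and $e^{-\Lambda(S)}F$ have the same moment measures. Under the latter, $\Lambda(S)$ has a finite exponential moment. The moments therefore determine the joint distribution of the masses of the dyadic intervals, and $F'=F$.

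Finally, for each $s$, the ratio $2^L\Lambda(I_L(s))/\Lambda(S)$ is a product of $L$ independent copies of $2U$, with $U$ uniform on $[0,1]$. It tends to zero almost surely, because $\mathbb E\log(2U)=\log2-1<0$. By Fubini's theorem and dyadic differentiation, $\Lambda$ almost surely has no absolutely continuous part.
\end{proof}

\section{Miscellaneous remarks}\label{s:rem}

\noindent(i) Domination is often automatic. Join two members of an arbitrary model when they are not mutually singular. If this graph is connected and some estimator $\delta$ has finite risk, then the model is dominated. To see this, fix $\mu_0\in\cP$, and let $\mu_{t+1}$ be the first marginal of $\int\delta(x)\,\mu_t^n(\dd x)$. If $P\in\cP$ is not singular with respect to $\mu_t$, then finite risk gives $P_Y\ll\delta(x)$ on a set of positive $\mu_t^n$-measure, and so $P\ll\mu_{t+1}$. By induction along paths, $\sum_t2^{-t}\mu_t$ dominates the model.

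\medskip\noindent(ii) Suppose that an admissible estimator has infinite risk at some points and finite risk at others. It remains admissible on the submodel where its risk is finite, so Theorem~\ref{complete} applies to that submodel. The theorem says nothing about the estimator on samples that the submodel rules out.

\medskip\noindent(iii) We have not characterized ordinary admissibility in every dominated model. By Theorem~\ref{main}, any estimator that dominates a recurrent generalized Bayes estimator with finite risk must exceed it by an unbounded factor. Example~\ref{tower} shows that this can happen, and Theorem~\ref{countable} gives a model in which it cannot. It would be useful to know which models allow it.

\medskip\noindent(iv) The representation theorem uses the fact that the quantity being estimated is the law of further observations. We make no claim for the estimation of an arbitrary functional under an arbitrary loss. It is an open problem to determine for which losses the nonstandard priors of \cite{DR,DRS} can always be replaced by $\sigma$-finite ones.

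\end{document}
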